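\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\RM}{\textsc{RM}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tail}{tail}

\title{Robust Matroids with Commitment and Scarce Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust matroid problem with commitment. An independent set is selected, an adversary deletes up to $k$ elements, and the surviving part of the set, which must be kept, is augmented by up to $\ell$ elements. The objective is the worst-case final weight. Hommelsheim, Megow, Muluk and Peis proved that a maximum-weight basis is optimal if $k\le\ell$, and left the case $k>\ell$ open.

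We determine the complexity of this case and its approximability up to a constant factor. For all matroids and all $k>\ell\ge1$ we give an $O(\sqrt{k/\ell})$-approximation that uses one random bit. Unless $\NP=\textsf{RP}$, this order is best possible, even for graphic matroids. The random bit is necessary: for each fixed integer ratio $k/\ell$, deterministic algorithms with polynomially many independence queries lose a factor $\Omega(k/\ell)$. We also give an efficient polynomial-time approximation scheme when $k-\ell$ is bounded, and show that the problem is strongly \NP-hard for every fixed pair $k>\ell\ge1$.
\end{abstract}

\section{Introduction}

Plans often have to be fixed before it is known which of their components will be available. Recoverable robustness~\cite{LLMS} evaluates such a plan by what can be made of it in the worst case, after a limited repair. When a plan consists of promises, such as accepted reservations, the repair must also honor every promise that can still be kept. Hommelsheim, Megow, Muluk and Peis~\cite{HMMP} formalized this requirement as \emph{recoverable robust optimization with commitment}.

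\paragraph{The Robust Matroid Problem.}
Let $\M=(E,\I)$ be a matroid with nonnegative weights $w$, and let $k,\ell\ge0$ be integers. An \emph{interdiction} is a set $F\subseteq E$ with $|F|\le k$. Given a \emph{first-stage solution} $S\in\I$ and an interdiction $F$, a \emph{second-stage solution} is an independent set $(S\setminus F)\cup R$ whose \emph{recourse} $R\subseteq E\setminus F$ has at most $\ell$ elements. We write $\val(S,F)$ for the largest weight of a second-stage solution, and put
\[
\val(S)=\min_{F\subseteq E,\ |F|\le k}\val(S,F),\qquad \OPT=\max_{S\in\I}\val(S).
\]

\noindent\begin{tabularx}{\linewidth}{|lX}
\multicolumn{2}{@{}l}{$(k,\ell)$-\textsc{Robust Matroid} ($(k,\ell)$-\RM)}\\
\textbf{Given:} & A matroid $\M=(E,\I)$ and weights $w\colon E\to\mathbb{Q}_{\ge0}$.\\
\textbf{Task:} & Find $S\in\I$ maximizing $\val(S)$.
\end{tabularx}

\medskip
The central matroid result of~\cite[Theorem~3.2]{HMMP} states that every maximum-weight basis is optimal if $k\le\ell$. The same paper shows that this fails for $(k,\ell)=(2,1)$ and asks whether the problem is polynomial-time solvable for $k>\ell$.

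To see what changes for $k>\ell\ge1$, take the uniform matroid of rank $k$ with $k$ elements of weight $k$ and $k$ elements of weight $1$. If we select the heavy elements, the adversary deletes them and we end with weight $\ell$. If we select the light ones, then either all of them survive or a heavy element can be added, so we end with weight at least $k$. Thus a maximum-weight basis can lose a factor $k/\ell$, and it can pay to hold heavy elements in reserve. In a general matroid the selected elements may span the reserve and make it unusable. Controlling this effect is the main difficulty.

\subsection{Our Contribution}

We extend the theorem of~\cite{HMMP} to a classification for all $k$ and $\ell$; see Table~\ref{tab}. Unless they are said to be fixed, $k$ and $\ell$ are part of the input. A \emph{$\beta$-approximation} returns a set $S\in\I$ with $\val(S)\ge\OPT/\beta$, or with $\mathbb{E}[\val(S)]\ge\OPT/\beta$ if it is randomized. In particular, the adversary sees the outcome of all random choices.

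\begin{table}[t]
\centering\small
\begin{tabular}{l|ll}
\toprule
 & algorithm & lower bound\\
\midrule
$k\le\ell$ \cite{HMMP}, or $\ell=0$ & exact & \\
$k>\ell\ge1$, randomized & $O(\sqrt{k/\ell})$ & $\Omega(\sqrt{k/\ell})$ unless $\NP=\textsf{RP}$\\
fixed $\ell\ge1$, deterministic & $O(\sqrt{k})$ & $\Omega(\sqrt{k})$ unless $\textsf{P}=\NP$\\
fixed integer $k/\ell\ge2$, deterministic & $k/\ell$ & $k/(8\ell)$ in the oracle model\\
fixed $k-\ell\ge1$, with $\ell\ge1$ & $1+\varepsilon$ & strongly \NP-hard\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximation factors for $(k,\ell)$-\textsc{Robust Matroid}.}
\label{tab}
\end{table}

\paragraph{Tight Approximation.}
Our main result is an $O(\sqrt{k/\ell})$-approximation for arbitrary matroids (Theorem~\ref{thm:main}). We compute two solutions deterministically and prove that one of them is good. A coin chooses between them, so the algorithm never has to solve the adversary's problem. We prove a matching lower bound for graphic matroids, which holds for every fixed $\ell$ and for every fixed integer ratio $k/\ell$ (Theorem~\ref{thm:gap}). We also show that the coin cannot be removed in the oracle model (Theorem~\ref{thm:oracle}).

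\paragraph{Exact Complexity.}
For every fixed pair $k>\ell\ge1$ the problem is strongly \NP-hard on graphic matroids with three distinct weights (Theorem~\ref{thm:exact}). This answers the question of~\cite{HMMP}: unless $\textsf{P}=\NP$, the polynomial cases are exactly $k\le\ell$ and $\ell=0$. The construction also shows that the bounded-regret matroid problem is \NP-hard, which answers a second question of that paper.

\paragraph{Approximation Scheme.}
For $k>\ell$ we find a solution of value at least $(1-\varepsilon)\OPT$ in time $2^{\mathrm{poly}((k-\ell)/\varepsilon)}n+O(n\log n)$, where $n=|E|$ (Theorem~\ref{thm:eptas}). The running time depends on $k$ and $\ell$ only through their difference.

\subsection{Further Related Work}

The closest work after~\cite{HMMP} is that of M\"unch, Raach and de Vries~\cite{MRV}. They study commitment for monotone submodular objectives under a cardinality constraint and show that a greedy algorithm is optimal for $\mathrm{M}^\natural$-concave objectives. In their model every deleted element of the solution may be replaced, so recourse is not scarce. Recoverable robust matroid bases under cost uncertainty are treated in~\cite{LPT}.

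With unlimited recourse and an empty first stage, the adversary faces a matroid interdiction problem. Lagrangian relaxation of an interdiction budget goes back to Burch et al.~\cite{Burch}, and Chestnut and Zenklusen~\cite{CZ} treat matroids using the submodularity of the weighted rank function. The first minimization in our algorithm is a relaxation of this kind. The second one, which deals with commitment, is specific to our problem. Guessing a value and splitting the instance at a threshold is a common approach in two-stage robust optimization; see~\cite{GNR}.

Fault-tolerant bases are sets that still span after $k$ deletions, without any recourse. Bentert, Fomin, Golovach and Morelle~\cite{BFGM} showed that finding a smallest one is fixed-parameter tractable in $k$ and the rank. Kundu, Nandi and Saurabh~\cite{KNS} extended this to weights. Our approximation scheme uses their construction of representatives (Lemma~\ref{lem:rep}); a related unweighted reduction appears in~\cite{LM}.

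\section{Preliminaries}

We use standard matroid terminology~\cite{Schrijver}, and write $\rk$ and $\cl$ for rank and closure. For a basis $B$ and $e\notin B$, the unique circuit in $B+e$ is $C(B,e)$. Matroids are given by independence oracles, and running times count oracle calls and arithmetic operations. We assume $k<n$, since otherwise $\OPT=0$.

For $X\subseteq E$, let $\tail_j(X)$ be the weight that remains after removing the $j$ heaviest elements of $X$; it is $0$ if $|X|\le j$. For $K\in\I$ and $Y\subseteq E\setminus K$, let
\[
\rho_K(Y)=\max\{w(R)\mid R\subseteq Y,\ K\cup R\in\I\},\qquad \rho=\rho_\emptyset.
\]
With $Y_\tau=\{y\in Y\mid w(y)>\tau\}$, the greedy algorithm in $\M/K$ gives
\begin{equation}\label{eq:int}
\rho_K(Y)=\int_0^\infty\bigl(\rk(K\cup Y_\tau)-|K|\bigr)\,d\tau .
\end{equation}
In particular, $\rho$ is submodular. We use three known facts.
\begin{itemize}
\item[(F1)] Let $B$ be a maximum-weight basis of $X$ and let $I\subseteq X$ be independent. For each $i\le|I|$, the $i$-th largest weight in $I$ is at most the $i$-th largest weight in $B$~\cite{Gale}. Hence $\tail_j(I)\le\tail_j(B)$ for all $j$.
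\item[(F2)] If $B$ is a maximum-weight basis of $E$ and $F\subseteq E$, then $B\setminus F$ is contained in a maximum-weight basis of $E\setminus F$; compare~\cite[Lemma~3.1]{HMMP}. Indeed, in a greedy order producing $B$, no element of $B$ is spanned by its predecessors, and deletions preserve this.
\item[(F3)] A submodular function given by a value oracle can be minimized in strongly polynomial time~\cite{IFF,Schrijver}.
\end{itemize}

For $m\ge1$, define
\[
\Psi_m=\min_{|F|\le k}\ \max\{w(I)\mid I\in\I,\ I\subseteq E\setminus F,\ |I|\le m\}.
\]
The next lemma collects what (F1) and (F2) say about the nominal optimum.

\begin{lemma}\label{lem:greedy}
Let $B$ be a maximum-weight basis. If $\ell=0$, then $B$ is optimal. If $1\le m\le\ell\le k$, then $\val(B)\ge(\ell/k)\OPT$ and $\val(B)\ge\Psi_m$.
\end{lemma}
\begin{proof}
For $\ell=0$ we have $\val(S)=\tail_k(S)$, and (F1) applies. Otherwise, fix an interdiction $F$. By (F2), some maximum-weight basis of $E\setminus F$ has the form $B'=(B\setminus F)\cup R$ with $R\cap B=\emptyset$. Then $|R|\le k$ and $w(B')\ge\OPT$. Add to $B\setminus F$ the $\min\{\ell,|R|\}$ heaviest elements of $R$. The result has weight at least $(\ell/k)w(B')$. With ties broken consistently, it also contains the $\min\{m,|B'|\}$ heaviest elements of $B'$, which together weigh at least $\Psi_m$ by (F1).
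\end{proof}

\section{Approximating Robust Matroid}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
Let $k>\ell\ge1$ and let $B$ be a maximum-weight basis.
\begin{enumerate}
\item[(a)] One can compute in deterministic polynomial time a set $S\in\I$ such that
\[
\max\{\val(B),\val(S)\}\ \ge\ \frac{\OPT}{4\bigl(\lceil\sqrt{k/\ell}\,\rceil+1\bigr)}.
\]
Choosing between $B$ and $S$ by a fair coin is therefore an $8(\lceil\sqrt{k/\ell}\,\rceil+1)$-approximation.
\item[(b)] There is a deterministic polynomial-time $\min\{k/\ell,\,12\sqrt{k}\}$-approximation.
\end{enumerate}
\end{theorem}

\subsection{Algorithm Outline and Proof Roadmap}

We guess a target value $V$ and keep the heavy elements out of the first stage. Among them we identify a reserve $D$ whose subsets have weighted rank at least proportional to their size. We then take a maximum-weight basis of the light elements and discard a part of small weight, so that no cheap subset of the rest blocks much of $D$ (Lemma~\ref{lem:uncross}).

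To push the value below $V$, the adversary must now delete almost all of $D$. This limits the budget left for the light elements and gives a simple test certifying value $V$ (Lemma~\ref{lem:accept}). If the test fails, then either $B$ attains $V$ or $\OPT$ is not much larger than $V$ (Lemma~\ref{lem:reject}).

\subsection{The Algorithm for a Fixed Guess}

Fix an integer $m$ with $1\le m\le\ell$. We will use $m=\ell$ for part~(a) and $m=1$ for part~(b). For a guess $V>0$, put
\[
g=\bigl\lceil\sqrt{k/m}\,\bigr\rceil,\qquad \theta=\frac Vm,\qquad \lambda=\frac{V}{gm},\qquad c_m=3g+2+\frac{\ell}{m}.
\]
Since $k\le g^2m$, we have $\lambda k\le gV$. The algorithm performs four steps.
\begin{enumerate}
\item Let $H=\{e\in E\mid w(e)\ge\theta\}$, and let $T$ be a maximum-weight basis of $E\setminus H$.
\item Find $X\subseteq H$ minimizing $\rho(X)-\lambda|X|$. Choose any $D\subseteq H\setminus X$ of size $\min\{k,|H\setminus X|\}$, and put $j=k-|D|$.
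\item Find a minimizer $(A,Y_0)$ of
\[
\varphi(K,Y)=w(K)+\rho_K(Y)-\lambda|Y|\qquad(K\subseteq T,\ Y\subseteq D).
\]
\item Put $S_V=T\setminus A$. \emph{Accept} $V$ if $\tail_j(T)\ge(2g+1)V$, and \emph{reject} it otherwise.
\end{enumerate}

Identify $(K,Y)$ with the subset $K\cup Y$ of the disjoint union $T\cup D$. For fixed $\tau$, the integrand in~\eqref{eq:int} is the rank of $(K\cup Y)\cap(T\cup D_\tau)$ minus a modular function. Hence $\varphi$ is submodular. Both $\rho$ and $\varphi$ can be evaluated greedily, so all steps take polynomial time by (F3).

\begin{lemma}\label{lem:uncross}
We have $w(A)\le gV$. Moreover, all $K\subseteq S_V$ and $Y\subseteq D$ satisfy
\[
w(K)+\rho_K(Y)\ge\lambda|Y|.
\]
\end{lemma}
\begin{proof}
From $\varphi(A,Y_0)\le\varphi(\emptyset,\emptyset)=0$ we obtain $w(A)\le\lambda|Y_0|\le\lambda k\le gV$.

Every $Y\subseteq D$ is disjoint from $X$. The choice of $X$ and the submodularity of $\rho$ thus give
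\[
\lambda|Y|\le\rho(X\cup Y)-\rho(X)\le\rho(Y).
\]
In other words, $\varphi(\emptyset,Y)\ge0$ for all $Y\subseteq D$. Now let $K\subseteq S_V$, so that $K\cap A=\emptyset$. By the submodularity of $\varphi$,
\[
\varphi(K,Y)\ \ge\ \bigl(\varphi(K\cup A,Y\cup Y_0)-\varphi(A,Y_0)\bigr)+\varphi(\emptyset,Y\cap Y_0).
\]
The first term is nonnegative because $(A,Y_0)$ is a minimizer, and we have just seen that the second one is nonnegative.
\end{proof}

\begin{lemma}\label{lem:accept}
If $V$ is accepted, then $\val(S_V)\ge V$.
\end{lemma}
\begin{proof}
Fix an interdiction $F$, and put $K=S_V\setminus F$ and $Y=D\setminus F$.

Suppose first that $|Y|\ge gm$, and let $R\subseteq Y$ attain $\rho_K(Y)$. If $|R|\ge m$, then any $m$ elements of $R$ form a feasible recourse of weight at least $m\theta=V$. Otherwise $R$ itself is a feasible recourse, and Lemma~\ref{lem:uncross} gives $w(K\cup R)\ge\lambda gm=V$.

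Suppose now that $|Y|<gm$. Then $|F\cap T|\le k-|F\cap D|=j+|Y|<j+gm$. Every element of $T$ weighs less than $\theta$, so
\[
w(K)\ \ge\ \tail_j(T)-gm\theta-w(A)\ \ge\ (2g+1)V-gV-gV\ =\ V. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reject}
If $V$ is rejected and $\Psi_m<V$, then $\OPT<c_mV$.
\end{lemma}
\begin{proof}
Let $F_0$ be an interdiction attaining $\Psi_m$. An independent subset of $H\setminus F_0$ with $m$ elements would weigh at least $V$. Hence $\rk(H\setminus F_0)<m$, and so $\rho(H\setminus F_0)\le\Psi_m<V$.

If $|H\setminus X|>k$, then $j=0$, and rejection means $w(T)<(2g+1)V$. The interdiction $F_0$ shows that
\[
\OPT\le\rho(E\setminus F_0)\le\rho(H\setminus F_0)+w(T)<(2g+2)V .
\]

Otherwise $D=H\setminus X$. Comparing $X$ with $H\setminus F_0$ in Step~2 yields
\[
\rho(X)\le\rho(H\setminus F_0)+\lambda\bigl(|X|-|H\setminus F_0|\bigr)<V+\lambda k\le(g+1)V.
\]
Let $S^\star$ be optimal. Delete $D$ and the $j$ heaviest elements of $S^\star\setminus H$, or all of them if there are fewer. These are at most $k$ elements. Any second-stage solution consists of three parts. Its elements in $H$ lie in $X$ and weigh at most $\rho(X)$. The surviving elements of $S^\star\setminus H$ weigh at most $\tail_j(T)<(2g+1)V$ by (F1). The added elements outside $H$ weigh at most $\ell\theta=(\ell/m)V$. The sum is less than $c_mV$.
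\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\OPT>0$. Run the algorithm for all guesses
\[
V=(4/3)^i\,w(e)/c_m\qquad(e\in E,\ w(e)>0,\ i\in\mathbb{Z},\ 0\le i\le\log_{4/3}n).
\]
Let $V^\star$ be the largest accepted guess and put $S=S_{V^\star}$. If no guess is accepted, put $V^\star=0$ and $S=\emptyset$. By Lemmas~\ref{lem:greedy} and~\ref{lem:accept}, $\val(B)\ge\Psi_m$ and $\val(S)\ge V^\star$.

Since $\OPT$ is the weight of a subset of $E$, it lies in $[w(e),n\,w(e)]$ for some $e$. Thus some guess satisfies $\frac34\OPT<c_mV\le\OPT$. By Lemma~\ref{lem:reject}, this guess is accepted or is at most $\Psi_m$. Consequently,
\begin{equation}\label{eq:main}
\max\{\Psi_m,V^\star\}\ \ge\ \frac{3\,\OPT}{4c_m}.
\end{equation}
For $m=\ell$ we have $c_m=3(g+1)$, which proves~(a).

For~(b), return $B$ if $k/\ell\le12\sqrt k$; this suffices by Lemma~\ref{lem:greedy}. Otherwise $\ell<\sqrt k$, and we use $m=1$, for which $c_1\le4\sqrt k+5\le9\sqrt k$. The number $\Psi_1$ is the $(k+1)$-st largest weight of a non-loop, or $0$ if there are at most $k$ non-loops. We can therefore return $B$ if $\Psi_1\ge V^\star$ and $S$ otherwise. By~\eqref{eq:main}, the value is at least $\OPT/(12\sqrt k)$.
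\end{proof}

\section{Lower Bounds on the Approximation Factor}

\subsection{Graphic Matroids}

We first show that the square root in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:gap}
There is a constant $\gamma>0$ such that $(k,\ell)$-\RM{} on graphic matroids with two distinct weights has no deterministic polynomial-time $\gamma\sqrt{k/\ell}$-approximation unless $\textsf{P}=\NP$, and no randomized one unless $\NP=\textsf{RP}$. This remains true if $\ell\ge1$ is fixed, or if instead $k/\ell\ge2$ is a fixed integer.
\end{theorem}
\begin{proof}
Let $\alpha(G)$ be the size of a largest stable set of $G$. We use the following standard consequence of the PCP theorem~\cite{ALMSS,PY}. There are an integer $\Delta\ge2$ and a constant $\delta\in(0,1)$ such that, given an $N$-vertex graph $G$ of maximum degree at most $\Delta$ and an integer $0\le a\le N$, it is \NP-hard to distinguish $\alpha(G)\ge a+\delta N$ from $\alpha(G)\le a$. We may assume that $N$ is large. Put $\gamma=\delta/(8\Delta)$, and choose $k,\ell$ with
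\begin{equation}\label{eq:par}
1\le\ell\le N,\qquad \Delta^2N^2\le k\ell\le4\Delta^2N^2 .
\end{equation}
For fixed $\ell$, take $k=\lceil\Delta^2N^2/\ell\rceil$. For a fixed ratio $c\ge\Delta^2$, take $\ell=\lceil\Delta N/\sqrt c\,\rceil$ and $k=c\ell$. For $c<\Delta^2$ there is nothing to prove, as $\gamma\sqrt c<1$.

Add a new vertex $z$ and join it to each vertex of $G$ by a \emph{spoke} of weight $1$. Replace each edge of $G$ by $\mu=\lceil N/\ell\rceil$ parallel \emph{heavy} edges of weight $N$. Since $\mu\le2N/\ell$, we have
\[
a+\mu|E(G)|\le(\Delta+1)N^2/\ell\le k.
\]
Add pendant heavy edges, each with a new endpoint, until there are exactly $k-a$ heavy edges. The adversary can delete all of them, so $\OPT\le N$.

Suppose that $G$ has a stable set of size at least $a+\delta N$, and select its spokes. They span no heavy edge. If a heavy edge survives, we add it and obtain weight at least $N$. Otherwise at most $a$ spokes are deleted. Hence $\OPT\ge\delta N$ in this case.

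Next, for arbitrary $G$, let $S$ be any forest of the constructed graph. Let $U$ be the set of vertices whose spokes lie in $S$, and put $t=|U|-a$. We claim that
\begin{equation}\label{eq:test}
|E(G[U])|\ge t\quad\Longrightarrow\quad\val(S)\le3\ell .
\end{equation}
If $t\le0$, the adversary deletes all heavy edges and all spokes of $S$, so $\val(S)\le\ell$. If $t>0$, choose $\lceil t/\mu\rceil\le\min\{t,\ell\}$ edges of $G[U]$. Let $K\subseteq S$ consist of the at most $2\ell$ spokes at their endpoints. The adversary spares $K$ and the at least $t$ heavy copies of the chosen edges. It deletes all other heavy edges and all other spokes of $S$, which takes at most $(k-a-t)+(a+t)=k$ deletions. Each surviving heavy edge closes a triangle with $K$. A second-stage solution therefore consists of $K$ and at most $\ell$ further spokes. This proves~\eqref{eq:test}.

Now run a $\gamma\sqrt{k/\ell}$-approximation, and answer ``yes'' exactly if its output satisfies $|E(G[U])|<t$. In that event, removing one endpoint of each edge of $G[U]$ leaves a stable set of size greater than $a$. So we never answer ``yes'' when $\alpha(G)\le a$. When $\alpha(G)\ge a+\delta N$, we use $\sqrt{k/\ell}\le2\Delta N/\ell$ from~\eqref{eq:par} to obtain
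\[
\mathbb{E}[\val(S)]\ \ge\ \frac{\delta N}{2\gamma\Delta N/\ell}\ =\ 4\ell .
\]
By~\eqref{eq:test}, a deterministic algorithm leads to the answer ``yes''. For a randomized algorithm, $\val(S)\le N$ implies $\Pr[\val(S)>3\ell]\ge1/N$, so $N$ repetitions produce a ``yes'' with probability at least $1/2$.
\end{proof}

\subsection{Deterministic Oracle Algorithms}

It is natural to try to identify the better of the two solutions in Theorem~\ref{thm:main}(a). The next theorem rules this out for general matroids. Its proof hides a set of low rank in a uniform matroid, a device familiar from~\cite{GHIM,SF}.

\begin{theorem}\label{thm:oracle}
Let $c\ge2$ be an integer and let $\beta<c/8$. No deterministic algorithm making polynomially many independence queries is a $\beta$-approximation on all instances with $k=c\ell$.
\end{theorem}
\begin{proof}
Consider a deterministic algorithm with polynomially many queries. We may assume that it queries its own output. Choose an integer $m\ge1$ such that it makes at most $n^m$ queries on all large instances with integer weights at most $2cn$. Put $s=c^2m$, let $a$ be a large multiple of $cm$, and set $k=2a$ and $\ell=2a/c\ge s$.

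The ground set consists of $a$ pairs $\{x_i,y_i\}$ and a set $Z$ of $a+s$ further elements. The weights are $w(x_i)=2ca$, $w(y_i)=1$, and $w(z)=\ell/m$ for $z\in Z$. Note that $s$ elements of $Z$ together weigh $2ca$. A set is independent in $\M_0$ if it has at most one element of each pair and at most $s$ elements of $Z$. For $W\subseteq Z$ with $|W|=s$, the matroid $\M_W$ additionally allows at most $m$ elements of $W$. All these matroids are laminar.

A query distinguishes $\M_0$ from $\M_W$ only if it has at most $s$ elements in $Z$, more than $m$ of which lie in $W$. For a fixed query and uniformly random $W$, this has probability at most
\[
\binom{s}{m+1}\Bigl(\frac{s}{a+s}\Bigr)^{m+1}=O(a^{-m-1}).
\]
The run on $\M_0$ makes $O(a^m)$ queries. For large $a$, there is thus a set $W$ for which the algorithm returns the same set $S$ on $\M_0$ and on $\M_W$.

\emph{Case 1: $S$ contains at least $s$ of the $y_i$.} Consider $\M_0$. The adversary deletes $Z$ and all $x_i$ except the partners of $s$ selected $y_i$. These are $2a$ deletions, and the remaining $x_i$ are blocked. So $\val(S)\le a$. On the other hand, every interdiction spares some $x_i$ or $s$ elements of $Z$, whence $\OPT\ge\val(\emptyset)\ge2ca$. The algorithm loses a factor of at least $2c$.

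\emph{Case 2: $S$ contains fewer than $s$ of the $y_i$.} Consider $\M_W$. After all $x_i$ and $Z\setminus W$ are deleted, a second-stage solution has at most $m$ elements of $W$ and at most $s+\ell$ of the $y_i$. So $\val(S)\le2\ell+s=4a/c+s$.

Compare this with the first-stage solution $\{y_1,\dots,y_a\}$. If $2s$ elements of $Z$ survive, we can add $s$ of them outside $W$. If some $y_i$ is deleted and $x_i$ survives, we can add $x_i$. Either way we obtain at least $2ca$. In the remaining case, more than $a-s$ deletions are spent on $Z$, and removing a $y_i$ costs two deletions. Then at least $(a-s)/2$ of the $y_i$ survive. Hence $\OPT\ge(a-s)/2$. The quotient of $(a-s)/2$ and $4a/c+s$ tends to $c/8>\beta$ as $a$ grows.
\end{proof}

\section{Robust Matroid with Fixed Budgets}

The reductions above use large values of $k$. We now show that exact optimization is hard for all fixed $k>\ell\ge1$. We need the following lemma.

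\begin{lemma}\label{lem:basis}
Every instance of $(k,\ell)$-\RM{} has an optimal first-stage solution that is a basis.
\end{lemma}
\begin{proof}
Suppose $S\in\I$ is not a basis, and let $e$ be a heaviest element outside $\cl(S)$. It suffices to show $\val(S+e,F)\ge\val(S,F)$ for every interdiction $F$. If $e\in F$, the values are equal. Otherwise let $X$ be a best second-stage solution for $S$ and $F$. If $X+e$ is independent, it is a second-stage solution for $S+e$. If not, the circuit in $X+e$ contains some $x\ne e$ outside $\cl(S)$, because $e\notin\cl(S)$. Then $x\notin S$ and $w(x)\le w(e)$, so $X-x+e$ is a second-stage solution for $S+e$ of weight at least $w(X)$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every fixed pair $k>\ell\ge1$, the problem $(k,\ell)$-\RM{} is \NP-hard on graphic matroids with weights in $\{k,k+1,2k\}$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Directed Hamiltonian Cycle}~\cite{Karp}. Given a loopless digraph on $N\ge k+2$ vertices, build an undirected multigraph as follows.
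\begin{itemize}
\item For each vertex $v$, create vertices $v^-,v^+$ and the edge $e_v=v^-v^+$. For each arc $(u,v)$, create the edge $u^+v^-$.
\item Add a path with $k$ edges as a separate component.
\item Give each edge created so far $k+1$ additional parallel copies.
\end{itemize}
Let $f$ be one of the edges $e_v$, and let $P$ be the set of the other $p=N-1$ edges $e_v$. Give weight $2k$ to $f$, weight $k+1$ to the edges in $P$, and weight $k$ to all other edges, including all copies. The \emph{bonus} of a set $X$ is $w(X)-k|X|$. Let $r$ be the rank of the graphic matroid and put $d=k-\ell$.

Call a basis $S$ \emph{good} if $f\notin S$ and $P\subseteq C(S,f)$. The edges $e_v$ form a perfect matching of the vertices $v^\pm$. A cycle containing all of them thus alternates between these edges and edges representing arcs, and it describes a directed Hamiltonian cycle. Conversely, a directed Hamiltonian cycle gives such a cycle; removing $f$ and adding the path yields a good basis. It remains to show that a good basis exists if and only if
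\begin{equation}\label{eq:thr}
\OPT\ge k(r-d)+p .
\end{equation}

Let $S$ be good, let $F$ be an interdiction, and put $j=|F\cap S|$. Because of the copies, $E\setminus F$ has rank $r$. We can therefore augment $S\setminus F$ by $\min\{j,\ell\}$ elements and reach size $r-\max\{j-\ell,0\}\ge r-d$. If $f\in F$, then $j\le k-1$, so the size is at least $r-d+1$, while the bonus is at least $p-k$. If $F\cap P=\emptyset$, the bonus is at least $p$. In the remaining case, $f$ survives and $F$ meets $C(S,f)$. We begin the augmentation with $f$ and obtain bonus at least $p-k+k=p$. In all cases the weight is at least $k(r-d)+p$.

Conversely, assume~\eqref{eq:thr}, and let $S$ be an optimal basis, which exists by Lemma~\ref{lem:basis}. After deleting any $k$ elements of $S$, a second-stage solution has at most $r-d$ elements. Hence each such deletion must allow a second-stage solution of bonus at least $p$.

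Suppose $f\in S$. If $S$ contains some $e\in P$, deleting $f$, $e$ and $k-2$ further elements of $S$ limits the bonus to $p-1$. If $S\cap P=\emptyset$, deleting $f$ and $k-1$ further elements of $S$ limits it to $\ell<p$. Therefore $f\notin S$.

Let $Z$ be the set of the $k$ edges of $S$ in the path component. After deleting $Z$, no edge of another component can be added. The bonus is then $|S\cap P|$, so $P\subseteq S$. Finally, suppose some $e\in P$ is not in $C(S,f)$. After deleting $e$ and $k-1$ edges of $Z$, the edge $f$ is still spanned, and the bonus is at most $p-1$. This contradiction shows that $S$ is good.
\end{proof}

The \emph{bounded-regret} problem of~\cite{HMMP} concerns $k=\ell=1$. It asks for a heaviest $S\in\I$ such that the regret $w(S)-\val(S,\{e\})$ is at most a given bound for every $e\in E$.

\begin{corollary}
The bounded-regret problem is \NP-hard on graphic matroids, even with regret bound $0$ and weights in $\{2,3,4\}$.
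\end{corollary}
\begin{proof}
Use the weighted multigraph constructed above for $k=2$. A good basis has weight $2r+p$. It is feasible, since an edge of $P$ can be replaced by $f$ and any other edge of the basis by a parallel copy. Conversely, a feasible set $S$ cannot contain the unique heaviest edge $f$. So $w(S)\ge2r+p$ forces $S$ to be a basis containing $P$. Each edge of $P$ needs a replacement of weight at least $3$ outside $S$, which can only be $f$. Hence $S$ is good.
\end{proof}

\section{Robust Matroid with a Bounded Recourse Deficit}

Although one missing unit of recourse already makes the problem hard, a bounded deficit $k-\ell$ permits arbitrarily good approximations.

\begin{theorem}\label{thm:eptas}
For $k>\ell\ge0$ and $\varepsilon\in(0,1)$, one can deterministically compute a set $S\in\I$ with $\val(S)\ge(1-\varepsilon)\OPT$ in time $2^{\mathrm{poly}((k-\ell)/\varepsilon)}\,n+O(n\log n)$.
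\end{theorem}

Unless $\textsf{P}=\NP$, the running time cannot be made polynomial in $1/\varepsilon$, even for $(k,\ell)=(2,1)$, by Theorem~\ref{thm:exact}. Nor can it be made polynomial in $k-\ell$ for fixed $\varepsilon$, by Theorem~\ref{thm:gap}.

We first solve instances of small rank exactly and then apply this to a truncation of $\M$. Throughout, $E$ is sorted by nonincreasing weight.

\subsection{Matroids of Small Rank}

The following construction is the weighted flat-avoidance procedure of Kundu, Nandi and Saurabh~\cite{KNS}, with bounds adapted to our use. We include a proof for completeness.

\begin{lemma}\label{lem:rep}
Let $\M$ have rank $r\ge1$, and let $Q\ge2$ be an integer. In time $Q^{O(r^2)}n$ one can find $U\subseteq E$ such that
\begin{enumerate}
\item[(i)] every subset of $U$ of rank $i$ has at most $Q^i$ elements, and
\item[(ii)] every non-loop $e\notin U$ lies in a flat of some rank $i\ge1$ that contains $Q^i$ elements of $U$ of weight at least $w(e)$.
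\end{enumerate}
\end{lemma}
\begin{proof}
Start with $U=\emptyset$ and scan the non-loops in order. Skip $e$ if some independent $J\subseteq U$ satisfies $e\in\cl(J)$ and $|U\cap\cl(J)|\ge Q^{|J|}$. Otherwise add $e$ to $U$. This ensures~(ii). Suppose that adding $e$ violates~(i) for the first time, through a set $A\ni e$ of rank $i$. Then $|A-e|\ge Q^i$, and since~(i) held before, $A-e$ has rank $i$. A basis of $A-e$ would have caused $e$ to be skipped, a contradiction. Hence~(i) holds throughout. In particular $|U|\le Q^r$, so each test takes time $Q^{O(r^2)}$.
\end{proof}

\begin{lemma}\label{lem:fpt}
On matroids of rank $r$, the problem $(k,\ell)$-\RM{} can be solved exactly in time $2^{\mathrm{poly}(k+r)}n$.
\end{lemma}
\begin{proof}
Assume $r\ge1$. A \emph{certificate} is a tuple $(S,X_1,\dots,X_t)$ of independent sets with $t\le(r+1)^k$ such that
\begin{itemize}
\item $w(X_h)\ge\OPT$ and $|X_h\setminus S|\le\ell$ for every $h$, and
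\item for every interdiction $F$ there is an $h$ with $S\setminus F\subseteq X_h\subseteq E\setminus F$.
\end{itemize}
In the second condition, $X_h$ is a second-stage solution for $S$ and $F$. So a certificate proves that $S$ is optimal.

We first show that a certificate exists. Let $S$ be optimal, and fix a best second-stage solution $X_F$ for every interdiction $F$. Let $\mathcal F$ be the smallest family that contains $\emptyset$ and contains $F+x$ whenever $F\in\mathcal F$, $|F|<k$ and $x\in X_F$. Then $|\mathcal F|\le\sum_{i=0}^kr^i\le(r+1)^k$. Given any interdiction $F$, choose an inclusion-wise maximal $F'\in\mathcal F$ with $F'\subseteq F$. An element $x\in X_{F'}\cap F$ would lie outside $F'$ and give $F'+x\in\mathcal F$, contradicting maximality. Thus $S\setminus F\subseteq X_{F'}\subseteq E\setminus F$, and $S$ together with the sets $X_{F'}$, $F'\in\mathcal F$, is a certificate.

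Apply Lemma~\ref{lem:rep} with $Q=(r+1)^{k+2}+1$. Choose a certificate whose union has as few elements outside $U$ as possible. It consists of $N\le(r+1)^{k+1}$ sets. Suppose its union contains some $e\notin U$, and let $L$ be the flat of rank $i$ given by~(ii). For each set $X$ of the certificate with $e\in X$, the flat $L\cap\cl(X-e)$ misses $e$. It therefore has rank at most $i-1$ and contains at most $Q^{i-1}$ elements of $U$. The union of the certificate has at most $Nr$ elements, and
\[
NQ^{i-1}+Nr\le N(r+1)Q^{i-1}<Q^i .
\]
So some $e'\in U\cap L$ with $w(e')\ge w(e)$ lies neither in the union nor in any of these flats. Apply the transposition of $e$ and $e'$ to all sets of the certificate. They remain independent, and their weights do not decrease. The other conditions are invariant under permutations of $E$. We obtain a certificate with fewer elements outside $U$, a contradiction.

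Hence some certificate lies within $U$, and the restriction $\M|U$ has optimum at least $\OPT$. The value of an independent subset of $U$ in $\M$ is at least its value in $\M|U$. It therefore suffices to solve the instance on $\M|U$. Enumerating all first-stage solutions, interdictions and second-stage solutions there takes time $Q^{O(r(r+k))}$.
\end{proof}

\subsection{Matroids of Arbitrary Rank}

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
Compute a maximum-weight basis $B$ greedily. If $\ell=0$ or $\ell/k\ge1-\varepsilon$, return $B$; this suffices by Lemma~\ref{lem:greedy}. Otherwise $k<(k-\ell)/\varepsilon$. Put
\[
p=k+\lceil2k/\varepsilon\rceil,\qquad q=k+\lceil2(p+2k)/\varepsilon\rceil .
\]
Let $b_1\ge b_2\ge\dots$ be the weights in $B$, continued by zeros. For all $i\ge1$ we have $\OPT\ge\tail_k(B)\ge i\,b_{k+i}$. Consequently,
\begin{equation}\label{eq:small}
k\,b_{p+1}\le\tfrac\varepsilon2\OPT,\qquad (p+2k)\,b_{q+1}\le\tfrac\varepsilon2\OPT .
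\end{equation}
Let $B_p$ consist of the first $\min\{p,|B|\}$ elements chosen for $B$. Every element outside $\cl(B_p)$ weighs at most $b_{p+1}$.

Let $\M'$ be the truncation of $\M$ to independent sets of size at most $q+\ell$. Use Lemma~\ref{lem:fpt} to find an optimal first-stage solution $T$ for $\M'$, and denote its value in $\M'$ by $\OPT'$. In $\M$, extend a basis of $T\cup B_p$ to a basis of $E$ by adding a set $C\subseteq B$ of new elements. Return $S=T\cup C$. The set $C$ is disjoint from $\cl(T\cup B_p)$, and its union with any independent subset of this flat is independent. In particular, $S\in\I$. The running time is as claimed, since $q+\ell=O((k-\ell)/\varepsilon^3)$.

We first bound $\OPT'$. Let $S^\star$ be optimal for $\M$, and let $T^\star$ consist of its $\min\{q,|S^\star|\}$ heaviest elements. Removing $S^\star\setminus T^\star$ from a second-stage solution for $S^\star$ gives a second-stage solution for $T^\star$ in $\M'$. By (F1), the removed weight is at most $\tail_q(B)$. Hence
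\begin{equation}\label{eq:trunc}
\OPT'\ge\OPT-\tail_q(B).
\end{equation}

Now fix an interdiction $F$. Let $R$ be a best recourse for $T$ and $F$ in $\M'$, and put $R'=R\cap\cl(B_p)$. Then $w(R\setminus R')\le\ell\,b_{p+1}\le k\,b_{p+1}$. Since $(T\setminus F)\cup R'$ is an independent subset of $\cl(T\cup B_p)$, the set $R'$ is a feasible recourse for $S$ and $F$ in $\M$. Moreover, $C\setminus F$ misses at most $(p+q+\ell)+k\le q+p+2k$ elements of $B$, so
\[
w(C\setminus F)\ge\tail_q(B)-(p+2k)\,b_{q+1}.
\]
Together with~\eqref{eq:small} and~\eqref{eq:trunc}, this gives
\[
\val(S,F)\ \ge\ \OPT'-k\,b_{p+1}+\tail_q(B)-(p+2k)\,b_{q+1}\ \ge\ (1-\varepsilon)\OPT. \qedhere
\]
\end{proof}

\section{Conclusion and Future Research}

We have classified $(k,\ell)$-\textsc{Robust Matroid} for all fixed budgets and determined its randomized approximability up to a constant factor. A bounded difference $k-\ell$ allows an efficient approximation scheme, while in general the best factor is of order $\sqrt{k/\ell}$.

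The optimal leading constant remains open. Also, Theorem~\ref{thm:oracle} relies on oracle access. We do not know whether graphic or explicitly represented linear matroids admit a deterministic polynomial-time $O(\sqrt{k/\ell})$-approximation when $\ell$ is part of the input.

\begin{thebibliography}{99}\small

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem{BFGM} M.~Bentert, F.~V. Fomin, P.~A. Golovach, and L.~Morelle. Fault-tolerant matroid bases. In \emph{ESA}, 2025. arXiv:2506.22010.

\bibitem{Burch} C.~Burch, R.~Carr, S.~Krumke, M.~Marathe, C.~Phillips, and E.~Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In \emph{Network Interdiction and Stochastic Integer Programming}. Kluwer, 2003.

\bibitem{CZ} S.~R. Chestnut and R.~Zenklusen. Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. \emph{Mathematics of Operations Research}, 42(1), 2017.

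\bibitem{Gale} D.~Gale. Optimal assignments in an ordered set: An application of matroid theory. \emph{Journal of Combinatorial Theory}, 4(2), 1968.

\bibitem{GHIM} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.

\bibitem{GNR} A.~Gupta, V.~Nagarajan, and R.~Ravi. Thresholded covering algorithms for robust and max--min optimization. \emph{Mathematical Programming}, 146, 2014.

\bibitem{HMMP} F.~Hommelsheim, N.~Megow, K.~Muluk, and B.~Peis. Recoverable robust optimization with commitment. \emph{Mathematical Programming}. Numbering follows arXiv:2306.08546, version dated July 2026.

\bibitem{IFF} S.~Iwata, L.~Fleischer, and S.~Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{Journal of the ACM}, 48(4), 2001.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum, 1972.

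\bibitem{KNS} M.~Kundu, S.~Nandi, and S.~Saurabh. When elements fail: Weighted fault-tolerant matroid bases. arXiv:2611.16333, 2026.

\bibitem{LM} S.~Langerman and P.~Morin. Covering things with things. \emph{Discrete \& Computational Geometry}, 33(4), 2005.

\bibitem{LPT} S.~Lendl, B.~Peis, and V.~Timmermans. Matroid bases with cardinality constraints on the intersection. \emph{Mathematical Programming}, 194, 2022.

\bibitem{LLMS} C.~Liebchen, M.~L\"ubbecke, R.~M\"ohring, and S.~Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In \emph{Robust and Online Large-Scale Optimization}. Springer, 2009.

\bibitem{MRV} S.~M\"unch, S.~Raach, and S.~de Vries. Recoverable robust cardinality constrained maximization with commitment of a submodular function. Optimization Online, 2025.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43(3), 1991.

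\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40(6), 2011.

\end{thebibliography}
\end{document}
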